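# A Short Proof of Almost Sure Convergence for Pseudo Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent learns positive functions in a Hilbert space by following random directions that agree with the gradient only on average. Yang et al. [2019] showed that, almost surely, its objective values converge and the inner product between the dual gradient and the mean search direction has lower limit zero. Their theorem assumes a positivity-preserving update, a lower bounded objective that is smooth in the dual variable, a second-moment bound on the directions, and suitable step sizes. We give a direct proof in this setting. Both conclusions come from telescoping one inequality for a weighted square. The proof uses no martingale convergence theorem, stopping time, or upcrossing count, and it quotes no maximal inequality.

## 1 Introduction

Estimating the intensity of a point process is one of many learning tasks whose unknown is a nonnegative function. Such tasks take the form

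$$\min_{x\in\mathcal H_+} f(x),$$

where $\mathcal H_+$ is the set of nonnegative functions in a real Hilbert space $\mathcal H$. The pseudo mirror descent algorithm of Yang et al. [2019] enforces the constraint through a mirror map and replaces the gradient by a cheaper pseudo-gradient. Its main guarantee, their Theorem 3, concerns almost sure convergence and does not require $f$ to be convex.

Smoothness quickly shows that, from some iteration on, each step decreases the objective in conditional expectation, up to a summable error. The difficulty is to turn this into a statement about individual trajectories. The existing proofs that we know delegate that step to a supermartingale convergence theorem.

### 1.1 Our Contribution

We replace that step by an elementary calculation. Let $V_k=1+f(x^{(k)})-f^*$, where $x^{(k)}$ is the $k$-th iterate and $f^*$ is the optimal value. Let $c_k$ be the running maximum or the running minimum of $1/V_k$, and consider

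$$W_k=V_k\left(c_k-1/V_k\right)^2 .$$

Whenever $c_k$ changes, $W_k$ drops to zero. At all other steps, expanding the square expresses the increment of $W_k$ through those of $V_k$ and $1/V_k$. One telescoping sum then shows that the objective cannot oscillate, that it cannot escape to infinity, and that the descent terms are summable.

Beyond the basic rules of conditional expectation, the only probabilistic tool is Fatou's lemma. None of the lemmas of Yang et al. [2019] is assumed. We do not revisit their finite-time rates, which are separate results.

### 1.2 Related Work

**Pseudo-gradient methods.** The proof of Yang et al. [2019, Appendix F] adapts that of Poljak and Tsypkin [1973]. It adds the tail of the error series to the objective to form a supermartingale, and applies the convergence theorem of Doob [1953]. The second conclusion comes from a separate summation and two subsequence extractions.

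The usual shortcut is to quote the theorem of Robbins and Siegmund [1971], as Karandikar and Vidyasagar [2023] and Weissmann [2026] do for stochastic gradient methods. That theorem contains the entire probabilistic step. Its standard proof, presented in quantitative form by Neri and Powell [2024], applies Doob's theorem to stopped supermartingales.

**Martingale convergence.** Written out in full, either route includes a proof of Doob's theorem. The classical one builds a sequence of crossing times, proves the upcrossing inequality, and takes a union over rational intervals. Proofs without upcrossings have long been known; see Isaac [1965]. One familiar approach passes to a bounded convex function of the process, proves $\mathcal L_2$ convergence, and upgrades it with a maximal inequality. We borrow the idea of a bounded convex transformation, but need neither of the later stages.

**Potentials built from running extrema.** Functions of a martingale and its running maximum that are affine in the current value go back to Azéma and Yor [1979]. Dubins and Schwarz [1988] and Dubins et al. [2009] bound the expected maximum and diameter of a martingale in terms of its terminal variance. The work closest to our calculation is the pathwise proof of Doob's maximal inequalities by Acciaio et al. [2013]. Our inequality (4) is a weighted, one-step analogue of their inequality (2.3) with $p=2$.

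What we add is the weight $V_k$, together with the use of the resulting potential for both extrema. The weight lets the descent inequality enter directly, with its descent and error terms intact, and it also rules out an infinite limit. This is why a single estimate proves the whole theorem.

## 2 Pseudo Mirror Descent and Its Convergence

### 2.1 The Algorithm

Let $\|\cdot\|_\sharp$ be a norm with dual norm $\|\cdot\|_{\sharp,*}$. Let $\Phi$ be proper, lower semicontinuous, and $\mu$-strongly-convex with respect to $\|\cdot\|_\sharp$. Denote its Fenchel conjugate by $\Phi^*$, and put

$$\Delta_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle,\qquad f_\Phi=f\circ\nabla\Phi^* .$$

Starting from $x^{(0)}\in\mathcal H_+$, with deterministic step sizes $\eta_k\ge0$, the algorithm computes

$$x^{(k+1)}=\operatorname*{argmin}_{x\in\mathcal H_+}\left\{\eta_k\langle g^{(k+1)},x\rangle+\Delta_\Phi(x,x^{(k)})\right\}. \tag{1}$$

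The iterates $x^{(k)}$ and directions $g^{(k)}$ are adapted to a filtration $(\mathcal F^{(k)})$, and we write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F^{(k)}]$. As in the original analysis, the gradients and conditional means of the directions that appear are assumed to exist. The direction $g^{(k+1)}$ is a *pseudo-gradient* if

$$a_k:=\left\langle\nabla f_\Phi(\nabla\Phi(x^{(k)})),\ \mathbb E_k[g^{(k+1)}]\right\rangle\ge0 .$$

### 2.2 The Convergence Theorem

**Assumption 1.**

(i) The value $f^*=\inf_{x\in\mathcal H_+}f(x)$ is finite.

(ii) For every $k$, the point $\nabla\Phi^*(\nabla\Phi(x^{(k)})-\eta_kg^{(k+1)})$ lies in $\mathcal H_+$.

(iii) There is a constant $L>0$ such that, on a convex set containing all dual iterates $\nabla\Phi(x^{(k)})$ (for instance, on $\mathcal H$), the function $f_\Phi$ is finite and differentiable, with

$$\|\nabla f_\Phi(z)-\nabla f_\Phi(z')\|_\sharp\le L\|z-z'\|_{\sharp,*}.$$

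**Theorem 1** (Yang et al. [2019], Theorem 3). *Let Assumption 1 hold, and run (1) with pseudo-gradients satisfying*

$$\mathbb E_k\big[\|g^{(k+1)}\|_{\sharp,*}^2\big]\le\lambda_{k+1}+\rho\,a_k \tag{2}$$

*for constants $\lambda_k,\rho\ge0$. Suppose that*

$$\sum_{k=0}^\infty\eta_k=\infty,\qquad\sum_{k=0}^\infty\eta_k^2\lambda_{k+1}<\infty,\qquad\limsup_{k\to\infty}L\rho\,\eta_k<2 .$$

*Then, almost surely, $f(x^{(k)})$ converges to a finite limit, $\sum_k\eta_ka_k<\infty$, and*

$$\liminf_{k\to\infty}\left\langle\nabla f_\Phi(\nabla\Phi(x^{(k)})),\ \mathbb E[g^{(k+1)}|\mathcal F^{(k)}]\right\rangle=0 .$$

We have taken the hypotheses from the proof in Yang et al. [2019, Appendices D–F], where $L=M\mu^{-1}$. The last step size condition holds whenever $\eta_k\to0$, and in particular under the customary requirement $\sum_k\eta_k^2<\infty$.

## 3 Proof of Theorem 1

### 3.1 A Technical Lemma

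We begin with the passage from expected descent to convergence of trajectories.

**Lemma 2.** *Let $V_k\ge1$ and $d_k\ge0$ be finite, adapted random variables, and let $b_k\ge0$ be constants with $\sum_kb_k<\infty$. If*

$$\mathbb E_k[V_{k+1}]+d_k\le V_k+b_k\qquad\text{for all }k\ge0, \tag{3}$$

*then, almost surely, $V_k$ has a finite limit and $\sum_kd_k<\infty$.*

**Remark 3.** *This statement is a form of the theorem of Robbins and Siegmund [1971]; our contribution is its proof. The $V_k$ need not be integrable, since conditional expectations of nonnegative variables are always defined.*

*Proof.* Put $Y_k=1/V_k\in(0,1]$ and $r_k=\mathbb E[Y_k]+\sum_{j<k}b_j$. Fix $m\ge 0$, and let $(c_k)_{k\ge m}$ be either of the two sequences

$$\max_{m\le j\le k}Y_j,\qquad\min_{m\le j\le k}Y_j .$$

Set $W_k=V_k(c_k-Y_k)^2$, so that $W_m=0$. At every step, either $c_{k+1}=c_k$, or else $c_{k+1}=Y_{k+1}$ and $W_{k+1}=0$. In both cases,

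$$W_{k+1}\le V_{k+1}(c_k-Y_{k+1})^2=W_k+c_k^2(V_{k+1}-V_k)+Y_{k+1}-Y_k, \tag{4}$$

where the equality uses $v(c-1/v)^2=c^2v-2c+1/v$. Since $c_k\in(0,1]$ is $\mathcal F^{(k)}$-measurable, (3) gives

$$\mathbb E_k[W_{k+1}]+c_k^2d_k\le W_k+b_k+\mathbb E_k[Y_{k+1}]-Y_k .$$

Take expectations, which are finite by induction from $W_m=0$, and telescope:

$$\mathbb E\left[W_n+\sum_{k=m}^{n-1}c_k^2d_k\right]\le r_n-r_m\qquad(n\ge m). \tag{5}$$

The left-hand side is nonnegative and $m$ is arbitrary, so $(r_k)$ is nondecreasing. It is bounded by $1+\sum_jb_j$, and therefore has a finite limit $r_\infty$.

**The sequence $Y_k$ converges.** Apply (5) to both choices of $c_k$. Using $V_n\ge1$ and $(s+t)^2\le2s^2+2t^2$, we obtain

$$\mathbb E\left[\Big(\max_{m\le j\le n}Y_j-\min_{m\le j\le n}Y_j\Big)^2\right]\le4(r_\infty-r_m).$$

As $n\to\infty$, Fatou's lemma gives $\mathbb E[(\limsup_kY_k-\liminf_kY_k)^2]\le4(r_\infty-r_m)$. Letting $m\to\infty$ shows that $Y_k$ converges almost surely.

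**The limit is positive and $\sum_k d_k$ is finite.** Take $m=0$ and the running maximum, so that $c_k\ge Y_0>0$. By (5) and Fatou's lemma,

$$\liminf_{n\to\infty}\frac{(c_n-Y_n)^2}{Y_n}+Y_0^2\sum_{k=0}^\infty d_k<\infty\qquad\text{almost surely.}$$

Hence $\sum_kd_k<\infty$. The first term would be infinite if $Y_n\to0$, so $\lim_nY_n>0$, and $V_n=1/Y_n$ has a finite limit. $\square$

### 3.2 The Main Proof

It remains to verify (3) for the objective values. This is the standard smoothness calculation, also used by Poljak and Tsypkin [1973] and Yang et al. [2019], and we include it in full.

We use the basic rule of conjugacy: for a proper, lower semicontinuous, convex $\Phi$, one has $x\in\partial\Phi^*(z)$ if and only if $z\in\partial\Phi(x)$, that is, if and only if $x$ minimizes $\Phi-\langle z,\cdot\rangle$ [Bauschke and Combettes, 2011, Chapter 16].

Write $z^{(k)}=\nabla\Phi(x^{(k)})$. Up to a constant, the objective in (1) is $\Phi(x)-\langle z^{(k)}-\eta_kg^{(k+1)},x\rangle$. Its unique minimizer over $\mathcal H$ is $\nabla\Phi^*(z^{(k)}-\eta_kg^{(k+1)})$. This point is feasible by Assumption 1(ii), so it equals $x^{(k+1)}$. The conjugacy rule then yields

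$$z^{(k+1)}=z^{(k)}-\eta_kg^{(k+1)},\qquad f(x^{(k)})=f_\Phi(z^{(k)}).$$

With $z=z^{(k)}$ and $h=-\eta_kg^{(k+1)}$, Assumption 1(iii) gives

$$f_\Phi(z+h)-f_\Phi(z)-\langle\nabla f_\Phi(z),h\rangle=\int_0^1\langle\nabla f_\Phi(z+th)-\nabla f_\Phi(z),h\rangle\,\mathrm dt\le\frac L2\|h\|_{\sharp,*}^2 .$$

Set $V_k=1+f(x^{(k)})-f^*\ge1$. Taking conditional expectations and applying (2), we get

$$\mathbb E_k[V_{k+1}]+\left(1-\frac{L\rho\eta_k}{2}\right)\eta_ka_k\le V_k+\frac L2\eta_k^2\lambda_{k+1}.$$

There are a constant $\varepsilon>0$ and a deterministic index $k_0$ such that $1-L\rho\eta_k/2\ge\varepsilon$ for all $k\ge k_0$. From that index on, (3) holds with $d_k=\varepsilon\eta_ka_k$ and $b_k=L\eta_k^2\lambda_{k+1}/2$.

Lemma 2, applied to the sequences starting at $k_0$, shows that almost surely $f(x^{(k)})$ has a finite limit and $\sum_k\eta_ka_k<\infty$. Since $a_k\ge0$ and $\sum_k\eta_k=\infty$, this forces $\liminf_ka_k=0$. $\square$

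## 4 Conclusion

Under the hypotheses of Theorem 1, the almost sure guarantees for pseudo mirror descent follow from the smoothness bound and the one-step inequality (4). The telescoped form (5) takes the place of the auxiliary supermartingale, Doob's convergence theorem, the second summation, and the subsequence extractions in the original argument.
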